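# A short proof of the uniform rate for kernel regression with functional response

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the uniform almost complete rate stated by Ferraty, Laksaci, Tadj and Vieu for kernel regression with independent data, a predictor in a semi-metric space and a response in a Banach space of type $p$. For kernels vanishing continuously at the edge of their support, we use only their small ball, smoothness, moment and entropy hypotheses. For kernels bounded away from zero on their support, the same proof applies under a further condition on the probability of thin annuli. An example shows that without a further condition the statement is false for the uniform kernel.

**AMS 2000 subject classifications:** Primary 62G08.

**Keywords and phrases:** Uniform almost complete convergence, kernel estimator, Banach-valued response, entropy, small ball probability.

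**Contents**

1. Introduction
2. Two probability tools
3. Regression with a functional response
   - 3.1 The setting
   - 3.2 The hypotheses
   - 3.3 The uniform rate

Appendix A: Proofs of the lemmas
Appendix B: Construction of the counterexample
References

## 1. Introduction

Kernel smoothing makes sense whenever predictors can be compared by a distance and responses can be averaged, so both may be curves. The theory for real responses is presented in [4], and uniform rates involving entropy appear in [2]. Ferraty, Laksaci, Tadj and Vieu [3, Theorem 3.1] extended these rates to responses in a Banach space of type $p$. Later work treats dependent data, with Hilbert-valued responses (pointwise in [7], uniformly in [5]) or with local linear estimators [9].

The proof in [3] is the only one we know of at that level of generality. It separates the numerator of the estimator from its denominator, and imports two uniform results on the denominator from [2]. It then splits the centred numerator into three terms. These require a scalar Bernstein inequality and a Banach space one, each with its own estimates of moments of every order. Kernels with a jump require a further splitting, for which the reader is sent to [2].

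Here we attach **one real random variable** to each ball of a covering. If this variable is negative, the estimator is well defined and accurate on the whole ball. Its mean is negative, and a single exponential bound, proved below in a few lines, shows that it is rarely nonnegative. No deviation bound for the denominator or for the discretization error is needed, because both enter the same variable. No lemma of [2] or [3], and no outside concentration inequality, is used.

For Lipschitz kernels vanishing at $1$, this proves the theorem with its original hypotheses and rate. The paper [3] also allows kernels with a jump at $1$. **In that case the statement needs a correction:** Proposition 3.4 shows that the uniform kernel can fail to be uniformly consistent under all the original hypotheses. For such kernels, taken as usual to be bounded below on their support, we obtain the stated rate under an added condition (H8) on thin annuli.

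The ingredients have known origins. The exponential bound is Yurinskii's martingale argument [12], in a form close to that of Pinelis and Sakhanenko [10]. Working with residuals, so that the bias is bounded deterministically, is standard (see for instance [7]). Reading a deviation of a ratio as the sign of a difference is familiar for real responses, notably in large deviation theory (on which see [1, 8]). Dominating oscillations by a function of small mean is the idea of bracketing [11]. Our contribution is their combination in one variable, together with the counterexample.

Section 2 gives the probability tools. Section 3 contains the model, the theorem and its proof. Two short computations are left to Appendix A, and the counterexample to Appendix B.

## 2. Two probability tools

Banach-valued variables are strongly measurable, and their expectations are Bochner integrals. The geometry of the response space enters only through the following definition.

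**Definition 1.** A Banach space has type $p\in(1,2]$ if, for some constant $c_p$,
$$E\Big\|\sum_i Z_i\Big\|^p\le c_p\sum_iE\|Z_i\|^p$$
for all finite families of independent centred variables with finite $p$-th moments.

The second tool concerns real variables only.

**Lemma 2.1.** *Let $T$ be an integrable real function of independent variables $U_1,\dots,U_n$. Suppose that $|T-T_i|\le V_i$ for each $i$, where $T_i$ is a function of $(U_j)_{j\ne i}$, $V_i$ is a function of $U_i$, and $v_i=E(e^{V_i}-1)<\infty$. Then*
$$Ee^{\lambda T}\le\exp\Big(\lambda ET+\lambda^2\sum_{i=1}^n v_i\Big),\qquad 0\le\lambda\le1 .$$

*Proof.* Let $E_i$ be expectation given $U_1,\dots,U_i$, and put $M_i=E_iT$ and $R_i=E_iT_i$. Then $|M_i-R_i|\le V_i$, and by independence $R_i$ is a function of $U_1,\dots,U_{i-1}$. The exponential series gives $e^{\lambda u}\le1+\lambda u+\lambda^2(e^{|u|}-1)$. Hence
$$E_{i-1}e^{\lambda M_i}\le e^{\lambda R_i}\big(1+\lambda(M_{i-1}-R_i)+\lambda^2v_i\big)\le e^{\lambda M_{i-1}+\lambda^2v_i}.$$
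Take expectations and iterate from $M_n=T$ down to $M_0=ET$. $\square$

## 3. Regression with a functional response

### 3.1. The setting

Let $(\mathcal F,d)$ be a semi-metric space and $(\mathcal B,\|\cdot\|)$ a Banach space of type $p\in(1,2]$. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ in $\mathcal F\times\mathcal B$. Given a kernel $K\ge0$ and positive bandwidths $h=h_n\to0$, the operator $m(x)=E(Y\mid X=x)$ is estimated by
$$\widehat m(x)=\frac{\sum_iK_i(x)Y_i}{\sum_iK_i(x)},\qquad K_i(x)=K\big(d(x,X_i)/h\big).$$
We set $\widehat m(x)=0$ if the denominator vanishes.

### 3.2. The hypotheses

Fix a nonempty set $S\subset\mathcal F$. Write $B(x,s)$ for the closed ball, and $S^\eta=\bigcup_{x\in S}B(x,\eta)$. The entropy $\psi_S(s)$ is the logarithm of the least number of open balls of radius $s$ covering $S$. Put $\epsilon=(\log n)/n$.

The hypotheses of [3], with their original numbers, involve a nondecreasing function $\phi$ and are as follows.

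**(H1)** $0<C_1\phi(s)\le P(X\in B(x,s))\le C_2\phi(s)$ for all $x\in S$ and $s>0$.

**(H2)** For some $b,\eta>0$, $\|m(x)-m(x')\|\le C_3\,d(x,x')^b$ on $S^\eta$.

**(H3)** $E(\|Y\|^j\mid X)\le C_4\,j!$ almost surely, for every integer $j\ge1$.

**(H4)** $K$ is Lipschitz on $[0,1)$ and vanishes on $[1,\infty)$. Let $\kappa$ be its left limit at $1$, which is written $K(1)$ in [3]. If $\kappa=0$, then $C_5<K'<C_6<0$ on $(0,1)$, and $\int_0^s\phi(u)\,du>C_7\,s\,\phi(s)$ for some $C_7>0$ and all small $s$.

**(H5)** $0\le\phi'(s)<C_8$ for all small $s>0$.

**(H6)** For all large $n$, $\ \dfrac{(\log n)^2}{n\phi(h)}<\psi_S(\epsilon)<\dfrac{n\phi(h)}{\log n}$.

**(H7)** $\sum_{n\ge2}\exp\{(1-\beta)\psi_S(\epsilon)\}<\infty$ for some $\beta>1$.

When $\kappa>0$, we understand (H4) with the usual convention that $K$ is bounded away from zero on $[0,1)$, as for the type I kernels of [4]. This serves only to give $EK_1(x)\ge c\,\phi(h)$, a bound that [3, (A.1)] takes for granted in this case.

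The stochastic part of the rate is
$$r=r_n=\sqrt{\frac{\psi_S(\epsilon)}{n\phi(h)}}+\Big(\frac1{n\phi(h)}\Big)^{1-1/p}.$$
The next condition is not in [3]. We need it only for kernels with a jump.

**(H8)** $\displaystyle\sup_{x\in S}P\big(|d(x,X)-h|\le2\epsilon\big)=O\big(r\,\phi(h)\big)$.

**Remark 1.** By (H6), $\epsilon\le r\phi(h)$ for large $n$. So (H8) holds if the functions $s\mapsto P(X\in B(x,s))$ are Lipschitz near $0$, uniformly in $x\in S$. This is the regularity that (H5) asks of $\phi$, but (H1) does not transfer it to the ball probabilities. In particular, (H8) is automatic if $P(X\in B(x,s))=f(x)\phi(s)$ on $S$ for small $s$. A related annulus condition appears in [6, (A2)].

### 3.3. The uniform rate

The notation $Z_n=O_{a.co.}(u_n)$ means that $\sum_nP(|Z_n|>Au_n)<\infty$ for some $A$. If the supremum below is not measurable, probabilities may be read as outer probabilities.

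**Theorem 3.1.** *Assume (H1)–(H7). If $\kappa>0$, assume also (H8). Then, for some constant $A$,*
$$\sum_{n\ge2} P\Big(\sup_{x\in S}\|\widehat m(x)-m(x)\|>C_3h^b+Ar_n\Big)<\infty .$$
*In particular,*
$$\sup_{x\in S}\|\widehat m(x)-m(x)\|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\psi_S\big(\frac{\log n}{n}\big)}{n\phi(h)}}\right)+O_{a.co.}\left(\Big(\frac1{n\phi(h)}\Big)^{1-\frac1p}\right).\tag{3.1}$$

*Proof.* Scaling $K$ does not change $\widehat m$, so assume $K\le1/6$. Let $L$ be its Lipschitz constant on $[0,1)$, and let $\xi_i=Y_i-m(X_i)$. We choose $A\ge1$ below and take $n$ large. In particular $h\le\eta$ and $Ar\le1$, since $r\to0$ by (H6).

Fix $z\in S$ and set
$$J_i=\mathbf 1\{d(z,X_i)\le h+2\epsilon\},\qquad \omega_i=\frac{2L\epsilon}{h}J_i+\kappa\,\mathbf 1\{|d(z,X_i)-h|\le2\epsilon\}.$$
The function $K-\kappa\mathbf 1_{[0,1)}$ is $L$-Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$. Therefore
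$$|K_i(x)-K_i(z)|\le\omega_i\qquad\text{for all }x\in B(z,2\epsilon).\tag{3.2}$$
The variable attached to this ball is
$$T(z)=\Big\|\sum_iK_i(z)\xi_i\Big\|+\sum_i\omega_i\big(1+\|\xi_i\|\big)-Ar\sum_iK_i(z).\tag{3.3}$$

Suppose that $T(z)<0$, and let $x\in S\cap B(z,2\epsilon)$. By (3.2) and $Ar\le1$,
$$\Big\|\sum_iK_i(x)\xi_i\Big\|-Ar\sum_iK_i(x)\le T(z)<0 .$$
This forces $\sum_iK_i(x)>0$. Only points $X_i\in B(x,h)$ receive weight, so (H2) gives
$$\|\widehat m(x)-m(x)\|\le\frac{\sum_iK_i(x)\|m(X_i)-m(x)\|+\big\|\sum_iK_i(x)\xi_i\big\|}{\sum_iK_i(x)}\le C_3h^b+Ar.\tag{3.4}$$

Now apply Lemma 2.1 to $T(z)$, with $U_i=(X_i,Y_i)$ and $\lambda=r$. Its two inputs are computed in Lemmas 3.2 and 3.3 below, and we obtain
$$P(T(z)\ge0)\le Ee^{rT(z)}\le\exp\{(2C-cA)\,n\phi(h)r^2\}.$$
Choose $A$ so that $cA-2C\ge\beta$. Since $n\phi(h)r^2\ge\psi_S(\epsilon)$, this probability is at most $e^{-\beta\psi_S(\epsilon)}$.

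Finally, pick a point $z\in S$ in each ball of a minimal $\epsilon$-covering of $S$. The resulting $e^{\psi_S(\epsilon)}$ balls $B(z,2\epsilon)$ cover $S$. Thus (3.4) holds on all of $S$ outside an event of probability at most $e^{(1-\beta)\psi_S(\epsilon)}$. This is summable by (H7). $\square$

Both lemmas are stated under the hypotheses of the theorem, with the notation of its proof. They hold for all large $n$, uniformly in $z\in S$, with positive constants $c,C$ that do not depend on $n$, $z$ or $A$.

**Lemma 3.2.** *We have $ET(z)\le(C-cA)\,n\phi(h)\,r$.*

**Lemma 3.3.** *Deleting the $i$-th term from the three sums in (3.3) changes $T(z)$ by at most $V_i=\frac12J_i(1+\|\xi_i\|)$, and $E(e^{V_i}-1)\le C\phi(h)$.*

The next result shows that (H8) cannot simply be removed. It plays no part in the proof above.

**Proposition 3.4.** *There is a model satisfying (H1)–(H7), with $K=\mathbf 1_{[0,1)}$, a metric space $\mathcal F=S$ and a bounded real response, in which*
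$$P\Big(\sup_{x\in S}|\widehat m(x)-m(x)|\ge\tfrac14\Big)\longrightarrow1 .$$
*In this model (3.1) fails.*

**Remark 2.** The step of [3] affected by this example is its bound (A.4) in the case $K(1)>0$, whose proof is not written out there. Moving the centre of a ball slightly can change the weight of every observation near its boundary, and (H1)–(H7) allow such observations to be a fixed fraction of those in the ball.

## Appendix A: Proofs of the lemmas

Throughout, $n$ is large and $c,C$ may change from line to line. We first record what the hypotheses give.

Comparing the two ends of (H6) shows that $n\phi(h)\to\infty$. Its right inequality then gives $r\to0$, and its left one gives $\epsilon\le r\phi(h)$.

Also $\phi(0+)=0$. Otherwise, by (H1), every class $B(x,0)$ with $x\in S$ would have probability at least $C_1\phi(0+)$. There would be finitely many such classes, so $\psi_S$ would be bounded, contrary to (H7).

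Hence (H5) gives $\phi(h)\le C_8h$ and $\phi(h+2\epsilon)\le\phi(h)+2C_8\epsilon\le2\phi(h)$. It follows that
$$\epsilon/h\le Cr,\qquad EJ_i\le C\phi(h),\qquad E\omega_i\le Cr\phi(h).\tag{A.1}$$
The last bound uses the first two and, when $\kappa>0$, (H8). This is the only use of (H8).

Finally, (H3) gives $\|m(X)\|\le C_4$ and $E(e^{\|Y\|/2}\mid X)\le1+C_4$ almost surely. Thus
$$E\big(e^{\|\xi_i\|/2}\mid X_i\big)\le C.\tag{A.2}$$

**Proof of Lemma 3.2.** We take the three terms of (3.3) in turn. The variables $K_i(z)\xi_i$ are independent and centred, and $K_i(z)\le J_i$. By Jensen's inequality, Definition 1, (A.1) and (A.2),
$$E\Big\|\sum_iK_i(z)\xi_i\Big\|\le\big(c_p\,n\,E[J_1\|\xi_1\|^p]\big)^{1/p}\le C(n\phi(h))^{1/p}\le Cn\phi(h)r.$$
By (A.2) and (A.1), the second term has mean at most $CnE\omega_1\le Cn\phi(h)r$.

For the third, it suffices to show that $EK_1(z)\ge c\,\phi(h)$. If $\kappa>0$, then $EK_1(z)\ge cP(d(z,X)<h)\ge c\,\phi(h)$, by (H1) and the continuity of $\phi$. If $\kappa=0$, then $K(u)\ge|C_6|(1-u)_+$, and so
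$$EK_1(z)\ge\frac{|C_6|}{h}\int_0^hP(d(z,X)\le s)\,ds\ge|C_6|\,C_1C_7\,\phi(h).\qquad\square$$

**Proof of Lemma 3.3.** By the triangle inequality and $Ar\le1$, the change is at most $(K_i(z)+\omega_i)(1+\|\xi_i\|)$. Each of $K$, $\kappa$ and $2L\epsilon/h$ is at most $1/6$, the last by (A.1). So $K_i(z)+\omega_i\le J_i/2$, which proves the first claim. By (A.2) and (A.1),
$$E(e^{V_i}-1)\le E\big[J_i\,e^{(1+\|\xi_i\|)/2}\big]\le C\,EJ_i\le C\phi(h).\qquad\square$$

## Appendix B: Construction of the counterexample

**Proof of Proposition 3.4.** Let $\mathcal F=S=\{0,1\}^{\mathbb N}$, with digits indexed from $1$. Let $X$ be a sequence of independent fair digits, and let $Y$ be a fair sign independent of $X$. Then $m=0$, and (H2)–(H4) hold with $K=\mathbf 1_{[0,1)}$.

i) *The metric.* For $k\ge1$ put $\ell_k=k+2\cdot4^k$ and
$$\langle x,y\rangle_k=\Big(\sum_{k<j\le\ell_k}x_jy_j\Big)\bmod2\ \in\{0,1\}.$$
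Set $d(x,x)=0$. If $x$ and $y$ first differ at digit $k$, set
$$d(x,y)=2^{-k}+2^{-\ell_k}\langle x,y\rangle_k\ \in[2^{-k},2^{1-k}).\tag{B.1}$$

This function is symmetric. To check that $d(x,w)\le d(x,y)+d(y,w)$, suppose that $x$ and $w$ first differ at digit $k$. If $y$ differs from them earlier, then $d(x,y)\ge2^{1-k}>d(x,w)$. Otherwise we may assume, by symmetry, that $y$ agrees with $w$ through digit $k$. If they agree through digit $\ell_k$, then $d(x,y)=d(x,w)$. If not, then $d(y,w)\ge2^{-\ell_k}\ge d(x,w)-d(x,y)$.

ii) *The remaining hypotheses.* By (B.1), for $0<s\le1$ and every $x$,
$$s/2\le P(X\in B(x,s))\le2s .$$
So (H1) and (H5) hold with $\phi(s)=\min(s,1)$. A covering by open balls of radius $s$ needs at least $1/(2s)$ of them. Grouping sequences by their initial digits gives one with at most $2/s$. Hence $\psi_S(\epsilon)\sim\log n$, and (H7) holds with $\beta=3$.

For $n\ge2$, define $k$ by $4^{k-1}<n\le4^k$, and take
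$$h=2^{-k}+2^{-\ell_k-1}.$$
Then $n\phi(h)$ is of order $\sqrt n$, and (H6) holds.

iii) *A bad point.* The digits $k+1,\dots,\ell_k$ of $X_1,\dots,X_n$ form $n$ independent uniform vectors over the field with two elements, in dimension at least $2n$. Each nontrivial linear combination vanishes with probability at most $4^{-n}$. So these vectors are linearly independent with probability at least $1-2^{-n}$. On that event there is a point $x$ that begins with $k$ zeros and solves
$$\langle x,X_i\rangle_k=(1-Y_i)/2,\qquad i=1,\dots,n.$$
By (B.1), $K_i(x)=1$ in exactly two cases:

- $X_i$ begins with $k$ zeros;
- $X_i$ begins with $k-1$ zeros followed by a one, and $Y_i=1$.

Let $N_+$ count the indices for which $Y_i=1$ and the first $k-1$ digits of $X_i$ are zero. Let $N_-$ count those for which $Y_i=-1$ and the first $k$ digits are zero. On the event above, provided $N_++N_->0$,
$$\widehat m(x)=\frac{N_+-N_-}{N_++N_-}.$$
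The counts $N_+$ and $N_-$ are binomial, with means $n2^{-k}$ and $n2^{-k-1}$ tending to infinity. By Chebyshev's inequality, each count divided by its mean tends to $1$ in probability. The last ratio therefore tends to $1/3$ in probability, whereas $m=0$. $\square$
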